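# Muon under Arbitrary Shuffling: Θ(ε⁻²) Iterations with Momentum Restarts, and How Many Restarts Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon updates a weight matrix along the polar factor of a momentum buffer. For smooth nonconvex sums of $N$ functions, Huang, Pu, and Johansson proved that a constant momentum coefficient yields an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations for every sequence of permutations, assuming a growth condition. We determine the complexity when the coefficient may follow a schedule. A periodic schedule that depends only on $N$, used with a constant stepsize, needs $\mathcal O(N\varepsilon^{-2})$ iterations for every sequence of permutations, with no growth condition. No prescribed coefficients, stepsizes, and permutations do better.

We then show that the gain requires restarts, meaning iterations at which the coefficient decreases. With at most $c\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ restarts, every schedule needs $\Omega(N\varepsilon^{-3})$ iterations in the worst case, whatever its stepsizes. With $\mathcal O(\varepsilon^{-2}/\log(1/\varepsilon))$ restarts, any exponent above two is attainable. We also sharpen the guarantee for a constant coefficient and weaken its hypotheses. For both nondecreasing and unrestricted schedules, our bounds match in the accuracy, the number of components, the matrix size, the smoothness, the initial gap, and the variance.

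## 1 Introduction

Consider the finite-sum problem

$$
\min_{W\in\mathbb R^{m\times n}} f(W)=\frac1N\sum_{i=1}^N f_i(W). \tag{1}
$$

Muon [2] averages component gradients in a buffer and moves along the buffer's polar factor. Under shuffling, epoch $k$ processes the components in the order of a permutation $\pi_k$. Random reshuffling (RR), shuffle once (SO), and the incremental gradient order (IG, in which every $\pi_k$ is the identity) are special cases. With $i_{kN+j}=\pi_k(j+1)$ for $0\le j<N$, the iteration is

$$
M_t=\beta_tM_{t-1}+(1-\beta_t)\nabla f_{i_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\operatorname{P}(M_t), \tag{2}
$$

where $\operatorname P$ is the polar map.

Huang, Pu, and Johansson [1] analyze (2) with $\beta_t\equiv\beta$. For every sequence of permutations, they obtain a complexity with leading term $Lr\Gamma_0\Delta/\varepsilon^3$. Here $L$ is the smoothness constant of the components, $r=\min\{m,n\}$, $\Delta$ bounds the initial gap, and $\Gamma_0=N\sqrt{rD_0}$ for a variance parameter $D_0$. Table 1 compares their result with ours.

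**Table 1.** Leading terms of the iteration complexity as $\varepsilon\to0$, in the worst case over permutations. The constant $L_f\le L$ is the smoothness constant of $f$. The lower bounds assume $r\ge4$, $N\ge2$, and $D_0>0$, and allow arbitrary prescribed stepsizes.

| Momentum coefficient | Bound | Growth condition | Reference |
|---|---|---|---|
| constant | $\mathcal O(Lr\Gamma_0\Delta\,\varepsilon^{-3})$ | required everywhere | [1] |
| constant | $\mathcal O(L_fr\Gamma_0\Delta\,\varepsilon^{-3})$ | required on a sublevel set | Theorem 3.2 |
| nondecreasing, or few restarts | $\Omega(Lr\Gamma_0\Delta\,\varepsilon^{-3})$ | satisfied | Theorem 3.4 |
| periodic | $\mathcal O(NLr\Delta\,\varepsilon^{-2})$ | not required | Corollary 3.1 |
| arbitrary | $\Omega(NLr\Delta\,\varepsilon^{-2})$ | satisfied | Theorem 3.3 |

The exponent three comes from the unequal weights that an exponential average gives to the components of an epoch. They leave an error of order $(1-\beta)\Gamma_0$, so the buffer must remember about $\Gamma_0/\varepsilon$ gradients, and the parameters must barely move during that time. One might hope to avoid this cost by varying the stepsize, warming up the momentum, or resetting it. This leads to the question:

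> *What is the best complexity that Muon can guarantee for every sequence of permutations, and which schedules attain it?*

Our contributions are the following.

- **The optimal complexity.** A momentum schedule of period $3N$ gives $\mathcal O(NLr\Delta/\varepsilon^2)$ iterations with a constant stepsize (Corollary 3.1). This saves a factor of order $\sqrt{rD_0}/\varepsilon$ over [1]. It needs no growth condition, and the momentum is not tuned to the accuracy or the variance. Theorem 3.3 gives a matching lower bound.

- **The number of restarts.** Schedules with few restarts cannot improve on $Lr\Gamma_0\Delta/\varepsilon^3$ by more than a constant factor (Theorem 3.4). This covers every nondecreasing schedule, combined with any stepsize sequence. Together with Theorem 3.5, it locates the number of restarts needed to lower the exponent, up to one logarithmic factor.

- **A stronger guarantee for a constant coefficient.** For the algorithm of [1] itself, Theorem 3.2 replaces $L$ by $L_f$ in the leading term, removes three lower-order terms, and improves the bound at small variance. The $\mathcal O(\varepsilon^{-3})$ complexity holds without a growth condition whenever the losses are bounded below (Corollary 3.2).

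### 1.1 Related Work

**Shuffling methods.** Shuffled SGD has complexity $\mathcal O(\varepsilon^{-3})$ on smooth nonconvex sums [3, 4]. Koloskova et al. [5] obtain a minimum of an $\varepsilon^{-3}$ term and an $\varepsilon^{-4}$ term for fixed orders, and Theorem 3.2 has the same form. Controlling the variance through lower bounds on the components is familiar from [3]. Tran et al. [6] use the equal-weight average of an epoch's gradients as a momentum term, as our periodic schedule does.

**Muon and spectral methods.** The closest work is [1], whose separation of the buffer error into drift and sampling parts we follow. The underlying descent argument goes back to Cutkosky and Mehta [8]. Increasing momentum schedules for Muon are studied in other settings in [9, 10].

With full gradients, Muon is known to need $\mathcal O(\varepsilon^{-2})$ steps [7], at a cost of $N$ component gradients each. Our periodic schedule is a form of gradient accumulation. It reaches the same total cost within recursion (2), although the parameters keep moving at a constant stepsize while the buffer fills. Its proof is short. The main technical work lies in the lower bounds, which show that this cost is optimal and that frequent restarts are unavoidable.

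**Lower bounds and counterexamples.** Tight bounds for Muon with unbiased stochastic oracles appear in [11, 12, 13]. The nearest is that of Tao et al. [11], who use rotating gradients that cancel in the buffer to treat constant $\beta$ and $\eta$ in fixed dimension. We also use cancellation in the buffer, but arrange it for arbitrary schedules on a finite sum.

Three further ingredients have precedents. Drori and Shamir [14] build a function around a prescribed trajectory. The counterexamples in [15, 16] use sign or polar updates that never move in a useful direction. Placing information in components that are not being queried is a resisting-oracle idea, as in [17].

## 2 Problem Setting and Algorithm

**Notation.** We write $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$, and $\|\cdot\|_2$ for the Frobenius, nuclear, and spectral norms, and $|\cdot|$ for the Euclidean norm of a vector. Recall that $\|A\|_{\mathrm F}\le\|A\|_*\le\sqrt r\|A\|_{\mathrm F}\le r\|A\|_2$.

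**Polar map.** If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\operatorname P(M)=UV^\top$, and $\operatorname P(0)=0$. Thus $\|\operatorname P(M)\|_2\le1$, $\langle M,\operatorname P(M)\rangle=\|M\|_*$, and $\operatorname P(aM)=\operatorname P(M)$ for $a>0$.

**Stationarity measure.** A point $W$ is $\varepsilon$-stationary if $\|\nabla f(W)\|_*\le\varepsilon$.

### 2.1 Assumptions

Both assumptions are those of [1].

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm, and $f^*:=\inf f>-\infty$.

We fix $\Delta>0$ with $f(W_0)-f^*\le\Delta$, and a Lipschitz constant $L_f\in(0,L]$ of $\nabla f$.

**Assumption 2.2.** There are $D_0,D_1\ge0$ such that $\frac1N\sum_i\|\nabla f_i(W)\|_{\mathrm F}^2\le D_1\|\nabla f(W)\|_{\mathrm F}^2+D_0$.

Each result specifies the set of $W$ on which Assumption 2.2 is imposed. With $\xi_i=\nabla f_i-\nabla f$ and $\rho=\max\{0,D_1-1\}$, it implies

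$$
\frac1N\sum_{i=1}^N\|\xi_i(W)\|_{\mathrm F}^2\le\rho\|\nabla f(W)\|_{\mathrm F}^2+D_0. \tag{3}
$$

For $D_1=1$ the two conditions are equivalent.

### 2.2 Exact-polar Muon with a schedule

We run (2) from $M_{-1}=0$. A *schedule* consists of coefficients $\beta_t\in[0,1]$ with $\beta_0<1$ and stepsizes $\eta_t\ge0$, all fixed in advance. It may depend on $\varepsilon$ and on all problem constants.

A *restart* is an iteration $t\ge1$ with $\beta_t<\beta_{t-1}$. The restarts divide $\{0,\dots,T-1\}$ into *runs*, on each of which $\beta_t$ is nondecreasing. We write $J$ for the number of runs, so constant and nondecreasing coefficients have $J=1$.

## 3 Main Results

Our bounds are expressed through

$$
K:=\frac{Lr\Delta}{\varepsilon^2},\qquad \kappa:=\sqrt{r\rho}+\frac{\sqrt{rD_0}}{\varepsilon}.
$$

In this notation, the complexity in [1, Corollary 3.1] is $\mathcal O(K(1+N\kappa))$ plus three terms of lower order in $1/\varepsilon$. Appendix A proves the upper bounds and Appendix B the lower bounds.

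### 3.1 Convergence results

With $j=t\bmod 3N$, define

$$
\beta_t=\begin{cases} j/(j+1), & 0\le j<N,\\ 1, & N\le j<3N.\end{cases} \tag{4}
$$

The buffer computes a running mean for one epoch and then holds it for two.

**Theorem 3.1.** *Let Assumption 2.1 hold. Use the coefficients (4) and stepsizes that are constant within each period. Then, for every sequence of permutations and every multiple $T$ of $3N$,*

$$
\sum_{t=0}^{T-1}\eta_t\|\nabla f(W_t)\|_*\le3\Delta+8NLr\sum_{t=0}^{T-1}\eta_t^2. \tag{5}
$$

Unlike the bound in [1, Theorem 3.1], this inequality has no residual term caused by the variance.

**Corollary 3.1.** *In the setting of Theorem 3.1, the following hold.*

1. *If $\eta_t=\varepsilon/(16NLr)$ and $T\ge96NK$, then $\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le\varepsilon$.*
2. *If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $\|\nabla f(W_t)\|_*\to0$.*

The second conclusion is proved in [1] under the additional hypothesis $D_0=0$. We next return to a constant coefficient.

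**Theorem 3.2.** *Let Assumption 2.1 hold and let $0<\varepsilon\le\sqrt{L_fr\Delta}$. Suppose that Assumption 2.2 holds on*

$$
\mathcal S=\{W:\ f(W)\le f^*+3\Delta,\ \ \|W-W_0\|_2\le4\Delta/\varepsilon\}.
$$

*Set $\tau=1+\lceil N\min\{16\kappa,256\kappa^2\}\rceil$ and $\Lambda=L_fr\tau+2Lr\min\{\tau,2N\}$, and choose*

$$
\beta_t=1-\frac1\tau,\qquad\eta_t=\frac{\varepsilon}{16\Lambda},\qquad T=\Big\lceil\frac{64\Lambda\Delta}{\varepsilon^2}\Big\rceil.
$$

*Then $\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le\varepsilon$ for every sequence of permutations.*

**Remark 3.1.** Since $\Lambda\le3Lr\tau$, we have $T=\mathcal O(K(1+N\min\{\kappa,\kappa^2\}))$, which is never of larger order than the bound in [1]. As $\varepsilon\to0$ with $D_0>0$, the leading term is of order $L_fr\Gamma_0\Delta/\varepsilon^3$.

**Corollary 3.2.** *Under Assumption 2.1 alone, Muon with a suitable constant coefficient and constant stepsize has complexity $\mathcal O(\varepsilon^{-4})$ for every sequence of permutations. If each $f_i$ is bounded below, the complexity is $\mathcal O(\varepsilon^{-3})$.*

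### 3.2 Lower bounds for a prescribed schedule

Let $\mathcal F$ be the class of problems that satisfy Assumption 2.1 and $f(W_0)-f^*\le\Delta$, and satisfy Assumption 2.2 everywhere with $D_1=1$. For this class, $\kappa=\sqrt{rD_0}/\varepsilon$ and $N\kappa=\Gamma_0/\varepsilon$.

**Theorem 3.3.** *There is a universal constant $c>0$ with the following property. Let $r\ge4$, $N\ge2$, $K\ge1/c$, and*

$$
T\le cK\big(1+N\min\{1,\kappa^2\}\big).
$$

*For every schedule and every fixed sequence of permutations, some problem in $\mathcal F$ has $\|\nabla f(W_t)\|_*\ge2\varepsilon$ for all $t<T$.*

**Theorem 3.4.** *There is a universal constant $c>0$ with the following property. Let $r\ge4$, $N\ge2$, $K\ge1/c$, and*

$$
T\le cK\big(1+N\min\{\kappa,\kappa^2\}\big),\qquad J\log^2(2+N\kappa K)\le cK.
$$

*For every schedule with at most $J$ runs, some problem in $\mathcal F$ has $\|\nabla f(W_t)\|_*\ge2\varepsilon$ for all $t<T$ under IG.*

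Define the complexity of a family of schedules as the least $T$ for which one of its members produces an $\varepsilon$-stationary iterate $W_t$, $t<T$, on every problem in $\mathcal F$ and for every sequence of permutations. Combining the two lower bounds with Corollary 3.1 and Theorem 3.2 (with $L_f=L$) gives the following.

**Corollary 3.3.** *Let $r\ge4$, $N\ge2$, and $K\ge C\log^2(2+N\kappa K)$ for a sufficiently large universal constant $C$. Up to universal constants, the complexity is*

$$
\begin{aligned}
&K\big(1+N\min\{\kappa,\kappa^2\}\big)&&\text{for constant, and for nondecreasing, coefficients;}\\
&K\big(1+N\min\{1,\kappa^2\}\big)&&\text{for unrestricted coefficients.}
\end{aligned}
$$

Restarts therefore improve the order exactly when $\varepsilon$ is small compared with $\sqrt{rD_0}$. Corollary 3.1 uses $\mathcal O(K)$ of them. Somewhat fewer already lower the exponent.

**Theorem 3.5.** *Let Assumption 2.1 hold. For every integer $J\ge1$, a schedule with $J$ runs produces an $\varepsilon$-stationary iterate within $NJ\lceil e^{10K/J}\rceil$ iterations, for every sequence of permutations.*

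**Remark 3.2.** Fix the problem constants, with $D_0>0$, and let $\varepsilon\to0$. For any $\theta>0$, taking $J=\lceil10K/(\theta\log(1/\varepsilon))\rceil$ gives $\mathcal O(\varepsilon^{-2-\theta})$ iterations. By Theorem 3.4, any $o(\varepsilon^{-3})$ guarantee requires $J=\Omega(K/\log^2(1/\varepsilon))$.

## 4 Conclusion

In the worst case over permutations, exact-polar Muon has complexity $\Theta(NLr\Delta/\varepsilon^2)$ at small $\varepsilon$. Restricting the momentum coefficient to be nondecreasing multiplies this by $\sqrt{rD_0}/\varepsilon$, and no prescribed stepsizes recover the loss. A gap of one logarithmic factor remains in the number of restarts. Our lower bounds do not cover randomized or data-dependent schedules, or guarantees in expectation over random permutations.

## Appendix A. Proofs of the Convergence Results

Write $G_t=\|\nabla f(W_t)\|_*$. Assumption 2.1 and the norm inequalities give

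$$
\begin{gathered}
\|\nabla f_i(W)-\nabla f_i(Z)\|_*\le Lr\|W-Z\|_2,\\
f(Z)\le f(W)+\langle\nabla f(W),Z-W\rangle+\tfrac{L_fr}{2}\|Z-W\|_2^2.
\end{gathered} \tag{6}
$$

The first inequality also holds for $f$ with constant $L_fr$. For all matrices $X$ and $M$,

$$
\langle X,\operatorname P(M)\rangle\ge\|M\|_*-\|X-M\|_*\ge\|X\|_*-2\|X-M\|_*. \tag{7}
$$

### A.1 Proofs of Theorem 3.1 and Corollary 3.1

Consider a period that starts at iteration $u$ and has stepsize $\eta$, and put $h=N\eta$. By (4), the buffer during its last $2N$ iterations equals

$$
\bar M=\frac1N\sum_{j=0}^{N-1}\nabla f_{i_{u+j}}(W_{u+j}).
$$

Each component occurs once in this sum, and $\|W_{u+j}-W_u\|_2\le j\eta$. Hence $\|\bar M-\nabla f(W_u)\|_*\le Lrh/2$.

The first $N$ steps have total displacement at most $h$ in spectral norm. The remaining steps have total displacement $-2h\operatorname P(\bar M)$. By (6) and (7),

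$$
\begin{aligned}
f(W_{u+3N})&\le f(W_u)+hG_u-2h(G_u-Lrh)+\tfrac92Lrh^2\\
&=f(W_u)-hG_u+\tfrac{13}2Lrh^2.
\end{aligned}
$$

Since $G_{u+j}\le G_u+Lr\eta j$,

$$
\sum_{j=0}^{3N-1}\eta G_{u+j}\le3hG_u+\tfrac92Lrh^2\le3\big(f(W_u)-f(W_{u+3N})\big)+24Lrh^2.
$$

The last term equals $8NLr\cdot3N\eta^2$. Summing over periods proves (5).

Part 1 of the corollary follows by substitution. For part 2, (5) gives $\sum_t\eta_tG_t<\infty$. Because $|G_{t+1}-G_t|\le Lr\eta_t$,

$$
|G_{t+1}^2-G_t^2|\le2Lr\eta_tG_t+(Lr\eta_t)^2.
$$

The right-hand side is summable, so $G_t$ converges. Its limit is zero because $\sum_t\eta_t=\infty$. ∎

### A.2 Proof of Theorem 3.2

Write $\beta$ and $\eta$ for the constant parameters, and let $\ell=L_fr$.

**Lemma A.1.** *If $t\ge\tau$ and $W_t\in\mathcal S$, then*

$$
\Big\|\frac{M_t}{1-\beta^{t+1}}-\nabla f(W_t)\Big\|_*\le\eta(\Lambda-\ell)+\frac{G_t+\varepsilon}{8}.
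$$

*Proof.* Put $a=(1-\beta)/(1-\beta^{t+1})$ and $p_s=a\beta^{t-s}$ for $0\le s\le t$. Since $\beta^\tau\le1/e$, we have $a\le2/\tau$. The weights $p_s$ sum to one and form a truncated geometric distribution, so $\sum_sp_s(t-s)\le\beta/(1-\beta)=\tau-1$.

With $\tilde\xi_i(W)=\xi_i(W)-\xi_i(W_t)$, the error to be bounded is

$$
\sum_sp_s\big[\nabla f(W_s)-\nabla f(W_t)\big]+\sum_sp_s\tilde\xi_{i_s}(W_s)+\sum_sp_s\xi_{i_s}(W_t).
$$

*First sum.* Its nuclear norm is at most $\ell\eta(\tau-1)$.

*Second sum.* Put $\delta=2Lr\eta$. Then $\|\tilde\xi_i(W_s)-\tilde\xi_i(W_{s'})\|_*\le\delta|s-s'|$ and $\tilde\xi_i(W_t)=0$, so the norm is at most $\delta\tau$.

It is also at most $2N\delta$. To see this, replace each $W_s$ by the last iterate of its epoch, or by $W_t$ in the epoch containing $t$. This changes the sum by at most $N\delta$, and the epoch containing $t$ now contributes zero. In an earlier epoch starting at $u$, the identity $\sum_i\tilde\xi_i=0$ lets us replace $p_s$ by

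$$
p_s-p_u=p_s(1-\beta^{s-u})\in[0,\;p_sN/\tau].
$$

These epochs therefore contribute at most $(N/\tau)\sum_sp_s\delta(t-s)\le N\delta$.

*Third sum.* Let $q_i=\sum_{s\le t:\,i_s=i}p_s$. In any interval of iterations, the visit counts of two components differ by at most two. The sequence $(p_s)$ is a nonnegative combination of indicators of intervals $[u,t]$, with coefficients summing to $a$. Hence $|q_i-q_j|\le2a$.

A variance is at most a quarter of the squared range, so $\sum_i(q_i-1/N)^2\le Na^2$. Also, $\sum_i(q_i-1/N)^2=\sum_iq_i(q_i-1/N)\le2a$. The third sum equals $\sum_i(q_i-1/N)\xi_i(W_t)$. By Cauchy–Schwarz and (3), its nuclear norm is at most

$$
\min\{Na,\sqrt{2Na}\}\sqrt{r(\rho G_t^2+D_0)}
\le\min\Big\{\frac{2N}{\tau},2\sqrt{\frac N\tau}\Big\}\kappa(G_t+\varepsilon)\le\frac{G_t+\varepsilon}{8}.
$$

Adding the three bounds proves the lemma. ∎

*Proof of Theorem 3.2.* We first treat the initial $\tau$ iterations, noting that $T\ge64\tau$. Smoothness gives $G_t^2\le2\ell(f(W_t)-f^*)$, and our parameters satisfy $\tau\eta\le\frac1{16}\sqrt{\Delta/\ell}$. By (6), for $t\le\tau$,

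$$
f(W_t)-f^*\le\Big(1+\frac{\sqrt2}{16}+\frac1{512}\Big)\Delta\le1.1\Delta.
$$

It follows that $\eta\sum_{t<\tau}G_t\le\sqrt{2.2}\,\Delta/16\le0.1\Delta$.

If $t\ge\tau$ and $W_t\in\mathcal S$, then (6), (7), and Lemma A.1 give

$$
\begin{aligned}
f(W_{t+1})&\le f(W_t)-\eta G_t+\tfrac14\eta(G_t+\varepsilon)+2\Lambda\eta^2\\
&=f(W_t)-\tfrac34\eta G_t+\tfrac38\eta\varepsilon.
\end{aligned} \tag{8}
$$

For $t<T$ we have $\|W_t-W_0\|_2\le\eta t\le4\Delta/\varepsilon$. Induction using (8) then gives $f(W_t)-f^*\le1.1\Delta+\frac38\eta\varepsilon t\le2.6\Delta$. Thus $W_t\in\mathcal S$ for all $t<T$.

Summing (8) over $\tau\le t<T$ and adding the initial iterations yields

$$
\eta\sum_{t<T}G_t\le2\Delta+\tfrac12\eta T\varepsilon\le\eta T\varepsilon.\qquad∎
$$

### A.3 Proof of Corollary 3.2

Let $\sigma_0^2=\frac1N\sum_i\|\xi_i(W_0)\|_{\mathrm F}^2$. Each $\xi_i$ is $2L$-Lipschitz, so Assumption 2.2 holds on $\mathcal S$ with $D_1=1$ and $\sqrt{D_0}=\sigma_0+8L\sqrt r\Delta/\varepsilon$. This gives $\kappa=\mathcal O(\varepsilon^{-2})$.

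If each $f_i$ is bounded below, then $\|\nabla f_i\|_{\mathrm F}^2\le2L(f_i-\inf f_i)$. On $\mathcal S$ we may therefore take $D_1=0$ and $D_0=2L(3\Delta+f^*-\frac1N\sum_i\inf f_i)$, which gives $\kappa=\mathcal O(\varepsilon^{-1})$. Theorem 3.2 applies in both cases. ∎

### A.4 Proof of Theorem 3.5

Let each run last $d=\lceil e^{10K/J}\rceil$ epochs, with coefficient $j/(j+1)$ at its $j$th iteration, $j\ge0$. Put $\eta=\varepsilon/(5Lr)$. Use stepsize $\eta/k$ at the last iteration of the run's $k$th epoch, $1\le k\le d$, and stepsize zero otherwise.

During that epoch the iterate is a fixed matrix $V_k$. At its end, the buffer is $\bar M_k=\frac1k\sum_{j\le k}\nabla f(V_j)$, and

$$
\|\bar M_k-\nabla f(V_k)\|_*\le\frac{Lr}{k}\sum_{j=1}^k\sum_{i=j}^{k-1}\frac\eta i\le Lr\eta.
$$

If no iterate is $\varepsilon$-stationary, (6) and (7) give

$$
f(V_k)-f(V_{k+1})>\frac\eta k\Big(\varepsilon-\frac52Lr\eta\Big)=\frac{\varepsilon^2}{10Lrk}.
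$$

The total decrease over $J$ runs then exceeds $J\varepsilon^2\log d/(10Lr)\ge\Delta$, a contradiction. ∎

## Appendix B. Proofs of the Lower Bounds

We reduce the problem to six coordinates and prescribe the gradients that Muon will see. We then construct components that produce those gradients and bound their initial gap. Throughout, $\alpha_t=1-\beta_t$ and times range over $\{0,\dots,T-1\}$.

### B.1 Reduction to six coordinates

For $u\in\mathbb R$ and $v\in\mathbb R^2$, the matrix

$$
A(u,v)=\begin{pmatrix}u+v_1&v_2\\v_2&u-v_1\end{pmatrix}
$$

has eigenvalues $u\pm|v|$. Its polar factor is symmetric, so it equals $A(Q(u,v))$ for a map $Q$ on $\mathbb R^3$. The signs of the eigenvalues give

$$
Q(u,v)=\begin{cases}(\operatorname{sign}u,\,0),&|u|>|v|,\\(0,\,v/|v|),&|u|<|v|.\end{cases} \tag{9}
$$

Thus the smaller of the two parts has no effect on the update.

Let $q=\lfloor r/4\rfloor\ge r/8$ and $\lambda=80\varepsilon/(qL)$. Write points of $\mathbb R^6$ as $\omega=(z,y,x,p)$ with $y,p\in\mathbb R^2$, and let $Q$ act separately on $(z,y)$ and $(x,p)$. For functions $h_i$ on $\mathbb R^6$ with average $h$, consider

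$$
\mathbf m_t=\beta_t\mathbf m_{t-1}+\alpha_t\nabla h_{i_t}(\omega_t),\qquad
\omega_{t+1}=\omega_t-\frac{\eta_t}{\lambda}Q(\mathbf m_t),\qquad\omega_0=\mathbf m_{-1}=0. \tag{10}
$$

**Lemma B.1.** *Suppose that each $\nabla h_i$ is $40$-Lipschitz, that*

$$
h(0)-\inf h\le\frac K{2560},\qquad\frac1N\sum_i|\nabla h_i-\nabla h|^2\le\frac{\kappa^2}{64}\ \text{ everywhere},
$$

*and that $\|\nabla h(\omega_t)\|_\infty\ge\frac12$ for all $t<T$. Then some problem in $\mathcal F$ has $\|\nabla f(W_t)\|_*\ge2\varepsilon$ for all $t<T$.*

*Proof.* Let $\mathcal A\omega\in\mathbb R^{m\times n}$ be block diagonal, with $q$ copies of $A(z,y)$, $q$ copies of $A(x,p)$, and zeros elsewhere. Then

$$
\mathcal A^*\mathcal A=2qI,\qquad\|\mathcal A\omega\|_*\ge2q\|\omega\|_\infty,\qquad\operatorname P(\mathcal A\omega)=\mathcal AQ(\omega).
$$

Define

$$
f_i(W)=4\varepsilon\lambda\,h_i\Big(\frac{\mathcal A^*(W-W_0)}{2q\lambda}\Big),\qquad\text{so that}\qquad\nabla f_i=\frac{2\varepsilon}{q}\mathcal A\nabla h_i.
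$$

These gradients have Lipschitz constant at most $80\varepsilon/(q\lambda)=L$. Their variance is at most $(8\varepsilon^2/q)\kappa^2/64\le D_0$. The initial gap is at most $4\varepsilon\lambda K/2560=r\Delta/(8q)\le\Delta$.

By induction, $M_t=(2\varepsilon/q)\mathcal A\mathbf m_t$ and $W_t=W_0+\lambda\mathcal A\omega_t$. Hence $\|\nabla f(W_t)\|_*\ge4\varepsilon\|\nabla h(\omega_t)\|_\infty\ge2\varepsilon$. ∎

### B.2 The construction

Fix a schedule, a sequence of permutations, a number $\sigma\ge0$, and an integer $0\le b\le N/2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=\exp(2\pi\sqrt{-1}/N)$. Define

$$
z_t=\sum_{s<t}\frac{\eta_s}\lambda,\qquad w_{t,s}=\alpha_s\prod_{u=s+1}^t\beta_u,\qquad e_t=\sum_{s\le t}w_{t,s}\zeta^{i_s}.
$$

The weights satisfy $\sum_{s\le t}w_{t,s}=1-\prod_{u\le t}\beta_u\in(0,1]$. Call a time $t$ *masked* if $\sigma|e_t|>1$.

**Bumps.** For an integer $k$, let $\phi_k(z)=\cos^2(\pi(z-k)/2)$ if $|z-k|\le1$, and $\phi_k(z)=0$ otherwise. These functions are continuously differentiable, sum to one, and have integral one. They satisfy $|\phi_k'|\le\pi/2$ and, almost everywhere, $|\phi_k''|\le\pi^2/2$.

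We call the at most $T$ integers in $\mathcal B=\{\lfloor z_t+\frac12\rfloor:t<T\}$ *bumps*. For $k\in\mathcal B$, set

$$
I_k=\{t<T:|z_t-k|<1\},\qquad\mu_{k,t}=\sum_{s\le t}w_{t,s}\phi_k(z_s).
$$

Each $I_k$ is an interval containing a time $s$ with $\phi_k(z_s)\ge\frac12$. For bumps of the same parity, these intervals are disjoint and occur in increasing order. Write $[k]\in\{1,2\}$ for the parity class of $k$. A bump $k$ is

- *skipped* if $|I_k|\le b$;
- *masked* if it is not skipped and every time in $I_k$ is masked;
- *exposed* otherwise.

**Signs.** Within each parity class, process the exposed bumps in increasing order. Choose $\chi_k\in\{-1,1\}$ so that $\chi_k\sum_{l<k}\chi_l\mu_{l,t}\le0$ at $t=\min I_k$, where the sum runs over earlier exposed bumps of that class.

At later times this sum is only multiplied by nonnegative factors, and at earlier times $\mu_{k,t}=0$. Adding two numbers of opposite signs cannot exceed the larger absolute value. Induction on $k$ therefore gives, for $j\in\{1,2\}$ and all $t$,

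$$
\Big|\sum_{k\text{ exposed},\,[k]=j}\chi_k\mu_{k,t}\Big|\le\max_{k\text{ exposed},\,[k]=j}\mu_{k,t}. \tag{11}
$$

An empty maximum is zero.

**Paid bumps.** Again process each parity class in increasing order. Its first exposed bump is *paid*. A later exposed bump $k$ is paid if $\mu_{k,t}>2\mu_{l,t}$ for some $t$, where $l$ is the most recent paid bump of that class. Let $\mathcal P$ be the set of paid bumps. By construction,

$$
\max_{k\text{ exposed},\,[k]=j}\mu_{k,t}\le2\sum_{l\in\mathcal P,\,[l]=j}\mu_{l,t}. \tag{12}
$$

The next lemma shows that the initial gap is controlled by the paid bumps alone.

**Lemma B.2.** *There are functions $h_i$ with $40$-Lipschitz gradients such that*

$$
h(0)-\inf h\le2+2|\mathcal P|,\qquad\frac1N\sum_i|\nabla h_i-\nabla h|^2\le\sigma^2+\frac{32b}N,
$$

*and the iterates (10) satisfy $\|\nabla h(\omega_t)\|_\infty\ge\frac12$ for all $t<T$.*

*Proof.* *Step 1: the trajectory.* Let $c_k=1/T+2\cdot\mathbf 1_{\{k\in\mathcal P\}}$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Define

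$$
g_t=\Big(-\sum_{k\in\mathcal B}c_k\phi_k(z_t),\ \sum_{k\text{ exposed}}\chi_k\phi_k(z_t)\mathbf e_{[k]},\ \sum_{k\text{ masked}}\phi_k(z_t),\ \sigma\zeta^{i_t}\Big).
$$

Let $\omega_t$ be generated by (10) with $g_t$ in place of $\nabla h_{i_t}(\omega_t)$.

The first coordinate of $\mathbf m_t$ is $-\sum_kc_k\mu_{k,t}$. Since $\sum_k\mu_{k,t}\ge\frac12\sum_sw_{t,s}>0$, its absolute value exceeds $2\sum_{l\in\mathcal P}\mu_{l,t}$. By (11) and (12), the $y$-part of $\mathbf m_t$ has norm at most $2\sum_{l\in\mathcal P}\mu_{l,t}$. Hence (9) gives

$$
\omega_t=(z_t,0,x_t,p_t)\quad\text{for all }t.
$$

The $x$-part of $\mathbf m_t$ lies in $[0,1]$, and its $p$-part is $\sigma e_t$. By (9), $x_{t+1}=x_t$ at every masked time. For a masked bump $k$, the coordinate $x_t$ therefore has a single value $x^{(k)}$ on $I_k$.

*Step 2: the components.* Set

$$
\psi_k=\begin{cases}\chi_k\sin y_{[k]},&k\text{ exposed},\\ \sin y_{[k]},&k\text{ skipped},\\ \sin(x-x^{(k)}),&k\text{ masked}.\end{cases}
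$$

For a skipped bump, let $n_k\le b$ be the number of distinct components queried during $I_k$. Put $\theta_{k,i}=0$ for those components and $\theta_{k,i}=N/(N-n_k)$ for the others. For all other bumps put $\theta_{k,i}=1$. In every case, $\theta_{k,i}\in[0,2]$ has mean one over $i$ and variance at most $2b/N$. Define

$$
h_i(\omega)=-\int_0^z\sum_{k\in\mathcal B}c_k\phi_k(u)\,du+\sum_{k\in\mathcal B}\theta_{k,i}\phi_k(z)\psi_k(\omega)+\sigma\langle\zeta^i,p\rangle.
$$

If $t\in I_k$, the argument of the sine in $\psi_k$ vanishes at $\omega_t$. If $t\notin I_k$, then $\phi_k(z_t)=\phi_k'(z_t)=0$. Skipped bumps have $\theta_{k,i_t}=0$ for $t\in I_k$. Thus $\nabla h_{i_t}(\omega_t)=g_t$, and $(\omega_t)$ is the true trajectory of (10).

*Step 3: the bounds.* Fix $t$ and let $k=\lfloor z_t+\frac12\rfloor$, so that $\phi_k(z_t)\ge\frac12$. If $k$ is masked, then $\partial_xh(\omega_t)\ge\frac12$. Otherwise $|\partial_{y_{[k]}}h(\omega_t)|\ge\frac12$, because no other bump of that parity is nonzero at $z_t$.

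The terms linear in $p$ average to zero, since $\sum_i\zeta^i=0$. Hence $h\ge-\sum_kc_k-1\ge-2-2|\mathcal P|$, while $h(0)=0$.

At most two bumps are nonzero at any $z$. Each product $\phi_k\psi_k$ has gradient norm at most $2$ and, almost everywhere, Hessian norm at most $\pi^2/2+\pi/2<7$. As $c_k\le3$, the Lipschitz constant of $\nabla h_i$ is at most $3\pi+2\cdot2\cdot7<40$.

Finally, the variance is $\sigma^2$ in the $p$-coordinates and at most $\big(2\cdot2\sqrt{2b/N}\big)^2=32b/N$ in the others. ∎

### B.3 Proof of Theorem 3.3

Take $\sigma=0$ and $b=\lfloor N\min\{1/2,\kappa^2/2048\}\rfloor$. The variance in Lemma B.2 is then at most $\kappa^2/64$.

Each paid bump has $|I_k|\ge b+1$, and each time belongs to at most two of the intervals $I_k$. Therefore

$$
|\mathcal P|\le\frac{2T}{b+1}\le\frac{8192\,T}{1+N\min\{1,\kappa^2\}}\le8192\,cK.
$$

Since $1\le cK$, we have $2+2|\mathcal P|\le K/2560$ for small enough $c$. Lemma B.1 completes the proof. ∎

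### B.4 Proof of Theorem 3.4

The first lemma bounds the number of paid bumps in an interval on which the buffer forgets little. The second covers all unmasked times by such intervals.

**Lemma B.3.** *Let $I$ be an interval of times on which $\beta_t$ is nondecreasing and $\prod_{t\in I}\beta_t\ge1/R$. At most $2\log_2(16TR)$ paid bumps have $I_k\cap I\neq\emptyset$.*

*Proof.* Fix a parity class. At most two of its intervals $I_k$ meet $I$ without being contained in it. Let $l_1<\dots<l_d$ be its paid bumps whose intervals lie in $I$. They are consecutive among the paid bumps of the class. Put $t'=\max I$ and $\nu_k=\mu_{k,t'}$.

Let $l<k$ be consecutive members of this list. There is a time $t$ with $\mu_{k,t}>2\mu_{l,t}$, and necessarily $t\ge\min I_k>\max I_l$. We claim that $\nu_k>2\nu_l$.

- If $t\ge t'$, then $\mu_{k,t}$ and $\mu_{l,t}$ are $\nu_k$ and $\nu_l$ multiplied by the same nonnegative factor, which gives the claim.
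- If $t<t'$, let $B=\prod_{t<s\le t'}\beta_s>0$. Then $\nu_k\ge B\mu_{k,t}>2B\mu_{l,t}=2\nu_l$.

Suppose $d\ge2$, and choose $s\in I_{l_1}$ with $\phi_{l_1}(z_s)\ge\frac12$. Then $\nu_{l_1}\ge\alpha_s/(2R)$. Since $\alpha_t$ is nonincreasing on $I$, we also have $\nu_{l_d}\le T\alpha_s$. It follows that

$$
T\alpha_s>\frac{2^{d-1}\alpha_s}{2R}.
$$

This forces $\alpha_s>0$ and $d\le\log_2(4TR)$. The last bound is trivial for $d\le1$. Adding the two boundary bumps and summing over both classes proves the lemma. ∎

**Lemma B.4.** *Use IG, let $\sigma\ge64$, and put $\alpha_*=16\pi/(N\sigma)$. Let $[u,v]$ be an interval on which $\alpha_t$ is nonincreasing, with $\alpha_v\ge\alpha_*$ and $\alpha_u\le\frac65\alpha_v$. Then every $t\in[u,v]$ with $\prod_{s=u}^t\beta_s<1/(2\sigma)$ is masked.*

*Proof.* Under IG, $\zeta^{i_t}=\zeta^{t+1}$. The numbers $\hat e_t=\zeta^{-t-1}e_t$, with $\hat e_{-1}=0$, satisfy

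$$
\hat e_t=\beta_t\bar\zeta\hat e_{t-1}+\alpha_t,\qquad|\hat e_t|\le1.
$$

For a constant $\alpha\in(0,1]$, this recursion has the fixed point

$$
E(\alpha)=\frac{\alpha}{1-(1-\alpha)\bar\zeta},\qquad\text{where}\qquad\frac{\alpha}{\alpha+2\pi/N}\le|E(\alpha)|\le1.
$$

Differentiation gives $\alpha E'=(1-\bar\zeta E)E$, so $|E'|\le2|E|/\alpha$. Thus $|E(\alpha')|\le(\alpha'/\alpha)^2|E(\alpha)|$ for $\alpha'\ge\alpha$. For $t\in[u,v]$ we obtain

$$
\int_{\alpha_t}^{\alpha_u}|E'(\alpha)|\,d\alpha\le\Big(\frac{36}{25}-1\Big)|E(\alpha_t)|\le\frac12|E(\alpha_t)|. \tag{13}
$$

The deviation $d_t=\hat e_t-E(\alpha_t)$ equals $\beta_t\bar\zeta(\hat e_{t-1}-E(\alpha_t))$. Hence $|d_u|\le2\beta_u$ and

$$
|d_t|\le\beta_t|d_{t-1}|+|E(\alpha_{t-1})-E(\alpha_t)|\qquad(u<t\le v).
$$

Iterating this inequality and using monotonicity and (13) gives

$$
|e_t|\ge\frac12|E(\alpha_t)|-2\prod_{s=u}^t\beta_s.
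$$

Finally, $\alpha_t\ge\alpha_*$ implies $|E(\alpha_t)|\ge8/(8+\sigma)\ge4/\sigma$. If the product is below $1/(2\sigma)$, then $\sigma|e_t|>1$. ∎

*Proof of Theorem 3.4.* If $\kappa<512$, then $\min\{\kappa,\kappa^2\}\le512\min\{1,\kappa^2\}$, and the claim follows from Theorem 3.3 after reducing $c$.

Otherwise take $b=0$ and $\sigma=\kappa/8\ge64$. The variance in Lemma B.2 is at most $\kappa^2/64$, and $\alpha_*<\frac12$. Every paid bump is exposed, so its interval contains an unmasked time. We cover the unmasked times of each run in two parts.

*Times with $\alpha_t\ge\alpha_*$.* Divide them into at most $1+\log_{6/5}(1/\alpha_*)$ intervals on which $\alpha_t$ varies by a factor of at most $6/5$. By Lemma B.4, the unmasked times of each interval lie in an initial segment on which $\prod_t\beta_t\ge1/(2\sigma)$. By Lemma B.3, at most $2\log_2(32T\sigma)$ paid bumps meet that segment.

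*Times with $\alpha_t<\alpha_*$.* They form a single interval $I$. Since $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$, Lemma B.3 applies with $R=4^{\alpha_*|I|}$. At most $2\log_2(16T)+4\alpha_*|I|$ paid bumps meet $I$.

Summing over the runs gives a universal constant $C$ such that

$$
|\mathcal P|\le C\Big(J\log(N\kappa)\log(T\kappa)+\frac{T}{N\kappa}\Big).
$$

The hypotheses give $T\le2cN\kappa K$. For $c\le\frac12$, this implies $\log(T\kappa)\le2\log(N\kappa K)$, and hence $|\mathcal P|\le4CcK$. Thus $2+2|\mathcal P|\le K/2560$ for small enough $c$, and Lemmas B.1 and B.2 complete the proof. ∎
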